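# Regression at the Gaussian Confidence Radius under Finite Variance via Functional Empirical Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

With Gaussian noise of variance $\sigma^2$, confidence $1-\delta$ costs $2\sigma^2\log(1/\delta)/n$ in squared prediction error. When the noise only has a finite variance, existing regression estimators match this term up to a constant factor. We determine when the factor can be taken to be one. For linear regression in dimension $d=o(\log(1/\delta))$ with a fixed design, this is possible if and only if the design satisfies a Lindeberg condition at level $\log(1/\delta)$. For random designs, uniform integrability of the squared marginals suffices, and the minimax excess risk is $(2+o(1))\sigma^2\log(1/\delta)/n$. For an arbitrary function class and an arbitrary design, the same constant holds once the largest coordinates of the error are discarded. None of the estimators needs to know $\sigma$. They are derived from the dual of an empirical likelihood problem with a relaxed continuum of moment restrictions.

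## 1 Introduction

Regression with a bounded noise variance is specified by two conditional moment restrictions: given the covariates, the residual has mean zero and second moment at most $\sigma^2$. For the expected risk of linear regression, nothing else about the noise matters. Least squares is exactly minimax and Gaussian noise is least favorable, whatever the design (Mourtada, 2022).

Less is known about guarantees that hold with probability $1-\delta$. Least squares then fails under heavy tails, and robust procedures recover the Gaussian bound up to constant factors (Audibert and Catoni, 2011; Lugosi and Mendelson, 2020; Lecué and Lerasle, 2020). El Hanchi et al. (2024) compute the exact minimax quantile risk for Gaussian noise. For noise of bounded variance they determine it up to absolute constants, assuming fourth moments of the covariates.

The exact constant is known for the model with only an intercept (Catoni, 2012; Lee and Valiant, 2022). To our knowledge it has remained open for general regression. We ask whether, and for which designs, heavy-tailed noise costs any samples to first order.

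Our starting point is the functional generalized empirical likelihood (FGEL) of Kremer et al. (2022). They reweight the sample at minimal divergence subject to a continuum of moment restrictions, and they relax these restrictions so that the dual problem acquires a regularizer. Their analysis is asymptotic. We apply the construction to the second moments of the moment functional, where the regularizer turns out to give a finite-sample bound with the exact confidence term.

**Our contributions.** First, we show that one explicit reweighting of a sample is close in mean to every reweighting of small divergence, with the Gaussian constant and at every variance level simultaneously. Second, we use this to construct a linear regression estimator with the Gaussian constant, and we characterize the fixed designs for which such an estimator exists. Third, we find the asymptotically exact minimax quantile risk for random designs, without moments of order above two. Finally, we extend the constant to arbitrary function classes.

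The sharpness statements concern the regime in which $\log(1/\delta)$ dominates the dimension or entropy. Our upper bounds also hold outside this regime, but their constant on the complexity term is not sharp.

Section 2 states the problem, Section 3 contains the method and results, and Section 4 gives two examples. Related work follows in Section 5, and all proofs are in Appendix A.

## 2 Regression at High Confidence

We observe $y_i=f_0(x_i)+\xi_i$ for $i=1,\dots,n$. Given the covariates, the $\xi_i$ are independent and satisfy

$$E[\xi_i\mid x_1,\dots,x_n]=0,\qquad E[\xi_i^2\mid x_1,\dots,x_n]\le\sigma^2. \tag{1}$$

Their laws may depend on the covariates. Except in Section 3.4, we treat the covariates as fixed. Throughout, $L=\log(1/\delta)$, $\|\cdot\|$ is the Euclidean norm, and $\epsilon\in(0,1/4]$ is an accuracy parameter.

In the linear model, $f_0(x)=\langle\theta_0,x\rangle$ with $x\in\mathbb R^d$. We assume that $\Gamma=\sum_i x_ix_i^T$ is invertible and write $\|\theta\|_\Gamma^2=\theta^T\Gamma\theta$. The *minimax radius* $\rho^*$ is the infimum of all $\rho$ for which some estimator satisfies

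$$P(\|\hat\theta-\theta_0\|_\Gamma>\rho)\le\delta$$

for every $\theta_0$ and every noise law obeying (1). The estimator in this definition may depend on $\sigma$.

**Least Squares.** With $N(0,\sigma^2)$ noise, the squared error of least squares has law $\sigma^2\chi^2_d$ for every design. If $d=o(L)$, its $(1-\delta)$-quantile is $(2+o(1))\sigma^2L$. We call $\sigma\sqrt{2L}$ the *Gaussian radius*.

**Robust Tests and Tournaments.** Many robust procedures compare candidates in pairs, or estimate one direction at a time. This bounds the diameter of the set of surviving candidates. Passing from half the diameter to a radius by Jung's theorem costs a factor $\sqrt{2d/(d+1)}$, even if every comparison is optimal. Gupta et al. (2024) discuss this obstacle for mean estimation.

Regression has a second obstacle, since a few influential covariates can expose the shape of the noise. We measure this by the *Lindeberg coefficient*

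$$\kappa(\Lambda)=\max_{\|u\|_\Gamma=1}\ \sum_{i=1}^n\langle u,x_i\rangle^2\min\{1,\Lambda\langle u,x_i\rangle^2\}\in(0,1]. \tag{2}$$

It is at most $\Lambda$ times the largest leverage score $\max_i x_i^T\Gamma^{-1}x_i$.

## 3 Empirical Likelihood under Second-Moment Restrictions

For a linear instrument $h(x)=\langle u,x\rangle$, the product $\xi_ih(x_i)$ equals $\langle u,g_i\rangle$ with $g_i=\xi_ix_i$. When $\Gamma=I$, condition (1) gives the continuum of restrictions

$$\sum_i E\langle u,g_i\rangle=0,\qquad \sum_i E\langle u,g_i\rangle^2\le\sigma^2\qquad\text{for all }\|u\|=1.$$

We first study such restrictions for general vectors $g_1,\dots,g_n\in\mathbb R^d$.

### 3.1 Our Method

Let $\varphi(q)=q-1-\log q$. A *reweighting* of $g=(g_1,\dots,g_n)$ is a pair $(q,\nu)$, where $q\in(0,\infty)^n$ and $\nu$ is a finitely supported nonnegative measure on $\mathbb R^d$ with total mass $|\nu|$. The measure $\nu$ accounts for rare values missing from the sample. Writing $Q=\sum_iq_i\delta_{g_i}+\nu$, we set

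$$D(Q)=\sum_i\varphi(q_i)+|\nu|,\qquad \mu(Q)=\int x\,dQ,\qquad \Omega(Q)=\int xx^T\,dQ.$$

As in FGEL, we do not normalize the total mass. The profile divergence is

$$R(\mu,v)=\inf\{D(Q):\ \mu(Q)=\mu,\ \Omega(Q)\preceq vI\}.$$

**Theorem 3.1 (Duality).** *For every $\mu\in\mathbb R^d$ and $v>0$,*

$$R(\mu,v)=\max_{a\in\mathbb R^d,\ A\succeq aa^T/4}\ \sum_{i=1}^n\log\big(1+\langle a,g_i\rangle+g_i^TAg_i\big)-\langle a,\mu\rangle-v\operatorname{tr}A. \tag{3}$$

Relaxing the restriction from $v=\sigma^2$ to $v=(1+\epsilon)\sigma^2$ adds the penalty $\epsilon\sigma^2\operatorname{tr}A$ to the dual. This is the counterpart of the FGEL regularizer. Our estimator uses only the quadratic dual variable and chooses its size from the data.

**Definition 3.2.** Let $r>0$. For $t>0$, let $M_t$ maximize $\sum_i\log(1+g_i^TMg_i)$ over $M\succeq0$ with $\operatorname{tr}M=t$, and put $z_i=g_i^TM_tg_i$. Choose $t$ such that

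$$\sum_{i=1}^n\Big[\log(1+z_i)+\frac{2z_i}{1+z_i}\Big]=r, \tag{4}$$

and define

$$T_r(g)=\sum_{i=1}^n\frac{g_i}{1+z_i}.$$

If all $g_i$ vanish, set $T_r(g)=0$.

The objective is strictly concave in $z$, so $z$ is unique and continuous in $t$. The left side of (4) tends to $0$ as $t\to0$ and to infinity as $t\to\infty$. Hence a solution exists, and any solution may be used.

### 3.2 Finite-Sample Properties

The first property is deterministic. Its strength is that $T_r$ does not depend on $v$.

**Theorem 3.3 (Common center).** *Every reweighting $Q$ of $g$ with $D(Q)\le r$ and $\Omega(Q)\preceq vI$ satisfies*

$$\|T_r(g)-\mu(Q)\|\le\sqrt{2rv}.$$

The second property says that the true moments have a small profile divergence.

**Theorem 3.4 (Coverage).** *Let $g_1,\dots,g_n$ be independent with $\sum_iE[g_ig_i^T]\preceq\sigma^2I$. With probability at least $1-\delta$, there is a reweighting $Q$ with*

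$$\mu(Q)=\sum_iEg_i,\qquad \Omega(Q)\preceq(1+\epsilon)\sigma^2I,\qquad D(Q)\le L+8d/\epsilon^2.$$

### 3.3 From Moment Restrictions to Linear Regression

Change coordinates so that $\Gamma=I$, and put

$$\Lambda=L+8d/\epsilon^2,\qquad r=(1+2\epsilon)\Lambda,\qquad g_i(\theta)=(y_i-\langle\theta,x_i\rangle)x_i.$$

Start from the least squares estimate and apply the update

$$\theta\leftarrow\theta+T_r(g(\theta)) \tag{5}$$

exactly $\lceil r\rceil+2$ times. Call the result $\hat\theta$. Each update is a scalar root search over convex programs, which we take to be solved exactly.

The next theorem allows misspecification. Let $\theta^\circ$ minimize $\sum_iE(y_i-\langle\theta,x_i\rangle)^2$, and let $\sigma_*^2$ be the smallest number with

$$\sum_iE(y_i-\langle\theta^\circ,x_i\rangle)^2\,x_ix_i^T\preceq\sigma_*^2\,\Gamma.$$

In the linear model with noise (1), $\theta^\circ=\theta_0$ and $\sigma_*\le\sigma$.

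**Theorem 3.5 (Upper bound).** *Let the $y_i$ be independent with finite variances, and assume $\kappa(\Lambda)\le\epsilon^7/256$. With probability at least $1-\delta$,*

$$\|\hat\theta-\theta^\circ\|_\Gamma\le(1+5\epsilon)\,\sigma_*\sqrt{2L+16d/\epsilon^2}.$$

A condition on $\kappa$ cannot be avoided, even if $\sigma$ is known.

**Theorem 3.6 (Lower bound).** *As $L\to\infty$, uniformly over designs,*

$$(\rho^*)^2\ge\frac{(2-o(1))\,\sigma^2L}{1-\kappa(L)/4}.$$

**Corollary 3.7 (Characterization).** *Along any sequence of designs and confidence levels with $d=o(L)$,*

$$\frac{\rho^*}{\sigma\sqrt{2L}}\to1\qquad\text{if and only if}\qquad\kappa(L)\to0.$$

*In that case the estimator (5), with $\epsilon\to0$ slowly enough, attains the limit without knowing $\sigma$.*

Thus Gaussian noise is asymptotically least favorable in this regime precisely when $\kappa(L)\to0$. In expectation, by contrast, it is least favorable for all designs.

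### 3.4 Random Designs

Let $(X_i,Y_i)$ be i.i.d. with $E[Y\mid X]=\langle\theta_0,X\rangle$, $\operatorname{Var}(Y\mid X)\le\sigma^2$ and invertible $\Sigma=E[XX^T]$. The excess risk of $\hat\theta$ is $\|\hat\theta-\theta_0\|_\Sigma^2$. Fix a function $U$ with $U(K)\to0$ as $K\to\infty$, and assume

$$\sup_{\|u\|_\Sigma=1}E\big(\langle u,X\rangle^2-K\big)_+\le U(K)\qquad\text{for all }K\ge1. \tag{6}$$

Every fixed distribution on $\mathbb R^d$ with finite second moments satisfies (6) for some such $U$. So does every family with uniformly bounded kurtosis, in any dimension.

**Theorem 3.8 (Minimax quantile risk).** *There is $c=c(\epsilon,U)>0$ with the following property. If $d+\log(2/\delta)\le cn$, an estimator depending only on $(\epsilon,U,\delta)$ satisfies, with probability at least $1-\delta$,*

$$\|\hat\theta-\theta_0\|_\Sigma\le(1+6\epsilon)\,\sigma\sqrt{\frac{2\log(2/\delta)+16d/\epsilon^2}{n}}.$$

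*If $d=o(L)$ and $L=o(n)$, then for any sequence of design distributions satisfying (6), the minimax $(1-\delta)$-quantile of the excess risk is*

$$(2+o(1))\,\frac{\sigma^2\log(1/\delta)}{n}.$$

The estimator first downweights some observations, using the covariates alone, and then runs (5). If $\Sigma$ is known, the weights can be found by a semidefinite program. For unknown $\Sigma$ we make no claim about the cost of finding them.

### 3.5 Other Function Classes

We return to fixed covariates and identify functions with their vectors of values in $\mathbb R^n$. Let $\|f\|_{(m)}$ be the Euclidean norm of $f$ after deleting its $m$ largest coordinates in absolute value. The next theorem places no condition on the design or on the geometry of the class. The two-point construction behind Theorem 3.6 shows that some trimming is then necessary.

**Theorem 3.9 (Arbitrary classes).** *Assume (1). Let $\mathcal F\subset\mathbb R^n$ have $N$ elements, let $\gamma=\min_{f\in\mathcal F}\|f-f_0\|$, and put*

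$$\Lambda=L+\frac{2\log N}{\epsilon^2}+\frac{16}{\epsilon^4},\qquad \rho=(1+12\epsilon)\,\sigma\sqrt{2\Lambda}+5\gamma,\qquad m=\lceil C\epsilon^{-13}\Lambda\rceil,$$

*where $C$ is an absolute constant. There is an estimator depending only on $(\mathcal F,\epsilon,\delta)$ such that, with probability at least $1-\delta$,*

$$\|\hat f-f_0\|_{(m)}\le\rho$$

*and*

$$\|\hat f-f_0\|\le\rho+\sqrt m\,\max\big\{\|f-f'\|_\infty:\ f,f'\in\mathcal F,\ \|f-f'\|_{(m)}\le2\rho\big\}. \tag{7}$$

For an infinite class, take $\mathcal F$ to be a net. The bound is then the usual entropy rate plus the Gaussian radius. The estimator is a tournament whose matches involve about $\epsilon^{-2}$ candidates each and are decided by (5).

## 4 Examples

### 4.1 One-Way Layout

Take $d$ groups of $n/d$ observations, with one mean per group. A direction supported on a single group attains $\kappa(L)=\min\{1,dL/n\}$. By Corollary 3.7, for $d=o(L)$ the Gaussian radius is attainable exactly when $dL=o(n)$. For random designs satisfying (6), the weaker condition $L=o(n)$ is enough.

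### 4.2 Lipschitz Regression

Let $f_0:[0,1]\to[-1,1]$ be 1-Lipschitz, let $x_i=i/n$, fix $\sigma>0$, and suppose $n^{1/3}\ll L\ll n$. A sup-norm net of this class at scale $n^{-1/3}$ has $\log N=O(n^{1/3})$ and $\gamma^2\le n^{1/3}$.

If two members differ by a fixed $a>0$ at a grid point, they differ by at least $a/2$ on a fixed fraction of the grid. Since $m$ and $\rho^2$ are $o(n)$ for fixed $\epsilon$, the maximum in (7) tends to zero. Letting $\epsilon\to0$ slowly gives

$$\frac1n\sum_i\big(\hat f(x_i)-f_0(x_i)\big)^2\le(2+o(1))\frac{\sigma^2L}{n}$$

with probability at least $1-\delta$. The construction in Theorem 3.6, applied to two constant functions, shows that the constant 2 is optimal.

## 5 Related Work

Regression under heavy tails has been approached through PAC-Bayesian truncation (Audibert and Catoni, 2011; Catoni and Giulini, 2017) and median-of-means procedures (Hsu and Sabato, 2016; Lugosi and Mendelson, 2020; Lecué and Lerasle, 2020). Several of these works cover misspecified random-design problems that we do not treat. The closest to Theorem 3.8 is El Hanchi et al. (2024). For $d=o(L)$ and $L=o(n)$, we close the constant-factor gap between their bounds and replace fourth moments by (6). More recently, Cai et al. (2026) give non-asymptotic and Berry–Esseen bounds for Catoni-type regression, and Tajdini et al. (2026) study regression without a finite variance. Corollary 3.7 is a high-confidence analogue of the leverage condition of Huber (1973) for asymptotic normality of least squares.

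Work on exact constants has concentrated on means. Catoni (2012) obtains the Gaussian constant for a scalar mean with known variance, and van Parys and Zwart (2026) treat more general moment classes. Lee and Valiant (2022) remove the need to know the variance by discarding total weight $L/3$. Our rule (4) builds on that idea and discards about $r/3$ when the $z_i$ are small. For vector means, Gupta et al. (2024) improve on Jung's factor by a small constant, lifting an estimator from two-dimensional projections. Our tournament uses a similar lifting, within the testing approach of Birgé (2006).

Several tools are borrowed. The relaxation and its dual penalty follow Kremer et al. (2022), who build on Borwein (1993). Divergence duals with mass outside the sample appear in Honda and Takemura (2010) and Agrawal et al. (2021). Reweighting to control a covariance matrix is standard in robust estimation (Diakonikolas et al., 2020; Hopkins et al., 2020), and (5) is a robust gradient step in the sense of Prasad et al. (2020). The proof of Theorem 3.4 combines Gaussian smoothing (Catoni and Giulini, 2017) with Gaussian rounding of a matrix (Depersin and Lecué, 2022). The first step in the proof of Theorem 3.3 uses the integral relation between relative entropy and $\chi^2$-divergence studied by Nishiyama and Sason (2020).

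## 6 Conclusion

When the confidence term dominates, finite-variance noise costs nothing to first order in linear regression exactly when the design satisfies a Lindeberg condition at that confidence level. The same constant holds for uniformly integrable random designs and, after trimming, for arbitrary function classes.

We have not determined the exact radius when the dimension is comparable to or larger than $\log(1/\delta)$, or when $\kappa(L)$ stays bounded away from zero. The powers of $\epsilon$ in our bounds are not optimized.

## References

- K. Adiprasito, I. Bárány, N. Mustafa and T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete Comput. Geom.*, 2020.
- S. Agrawal, S. Juneja and W. Koolen. Regret minimization in heavy-tailed bandits. *COLT*, 2021.
- J.-Y. Audibert and O. Catoni. Robust linear least squares regression. *Ann. Statist.*, 2011.
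- L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.
- J. Borwein. On the failure of maximum entropy reconstruction for Fredholm equations and other infinite systems. *Math. Program.*, 1993.
- Z. Cai, X. Li and L. Xu. Berry–Esseen bounds and moderate deviations for Catoni-type robust estimation. arXiv:2602.12589, 2026.
- O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.
- O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- J. Depersin and G. Lecué. Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Ann. Statist.*, 2022.
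- I. Diakonikolas, D. Kane and A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. *NeurIPS*, 2020.
- A. El Hanchi, C. Maddison and M. Erdogdu. Minimax linear regression under the quantile risk. *COLT*, 2024.
- S. Gupta, S. Hopkins and E. Price. Beyond Catoni: sharper rates for heavy-tailed and robust mean estimation. *COLT*, 2024.
- J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.
- S. Hopkins, J. Li and F. Zhang. Robust and heavy-tailed mean estimation made simple, via regret minimization. *NeurIPS*, 2020.
- D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- P. Huber. Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.*, 1973.
- H. Kremer, J.-J. Zhu, K. Muandet and B. Schölkopf. Functional generalized empirical likelihood estimation for conditional moment restrictions. *ICML*, 2022.
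- G. Lecué and M. Lerasle. Robust machine learning by median-of-means: theory and practice. *Ann. Statist.*, 2020.
- J. C. H. Lee and P. Valiant. Optimal sub-Gaussian mean estimation in $\mathbb R$. *Proc. FOCS 2021*, 2022.
- G. Lugosi and S. Mendelson. Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.*, 2020.
- J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*, 2022.
- T. Nishiyama and I. Sason. On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications. *Entropy*, 2020.
- A. Prasad, A. Suggala, S. Balakrishnan and P. Ravikumar. Robust estimation via robust gradient estimation. *J. R. Stat. Soc. B*, 2020.
- A. Tajdini, J. C. H. Lee, J. Scarlett and K. Jamieson. Optimal linear regression without a variance. arXiv:2611.27983, 2026.
- B. van Parys and B. Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899, 2026.

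## A Proofs

### A.1 Preliminaries

Direct integration gives the first relation below, and bounding its denominator by $\max\{1,q\}$ gives the second:

$$\varphi(q)=\int_0^1\frac{\tau(q-1)^2}{1-\tau+\tau q}\,d\tau,\qquad (q-1)^2\le2\max\{1,q\}\,\varphi(q). \tag{8}$$

We also use $(\log q)^2\le2\varphi(q)$ for $q\ge1$, which follows from the exponential series.

**Lemma A.1.** *The function*

$$G(\ell)=\int_0^1\frac{2\tau}{\tau+(1-\tau)e^{-\ell}}\,d\tau$$

*is positive and increasing. It satisfies $G(\ell)\ge1+\ell/3$ for $\ell\le0$, and $G(\ell)\ge1+10\ell/(30+\ell^2)$ for $\ell\ge0$.*

*Proof.* Positivity, monotonicity and $G(0)=1$ are clear. For $\ell\ne0$, (8) gives

$$G(\ell)=\frac{2e^\ell\varphi(e^\ell)}{(e^\ell-1)^2}=1+\frac{\sinh\ell-\ell}{\cosh\ell-1}.$$

The last fraction is odd in $\ell$. It therefore suffices to show that, for $\ell\ge0$, both

$$\ell(\cosh\ell-1)-3(\sinh\ell-\ell)\quad\text{and}\quad(30+\ell^2)(\sinh\ell-\ell)-10\ell(\cosh\ell-1)$$

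are nonnegative. Their power series contain only the terms $\ell^{2j+1}/(2j+1)!$ with $j\ge2$. The coefficients are $2j-2$ and $2(j-2)(2j-5)$ respectively, and both are nonnegative. ∎

**Lemma A.2 (Coherence-reducing reweighting; Cohen et al., 2015).** *Let $E\subset\mathbb R^n$ be a subspace of dimension at most $k$, and let $\alpha>0$. There is a diagonal matrix $W$ with entries in $[0,1]$, at most $k/\alpha$ of which differ from $1$, such that the orthogonal projector onto $WE$ has all diagonal entries at most $\alpha$.*

The next lemma is a form of the no-dimension Helly theorem (Adiprasito et al., 2020). We include the short proof.

**Lemma A.3.** *Consider finitely many closed Euclidean balls, any $k\ge2$ or fewer of which have a common point. If one of them has radius $s$, then some point lies within distance $s/\sqrt{k-1}$ of every ball.*

*Proof.* Center that ball at $u_0=0$. As long as some ball is farther than $s/\sqrt{k-1}$ from $u_j$, select it, and let $u_{j+1}$ be the point of smallest norm in the intersection of the selected balls. The projection inequality gives

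$$\|u_{j+1}\|^2\ge\|u_j\|^2+\|u_{j+1}-u_j\|^2>\|u_j\|^2+s^2/(k-1).$$

After $k-1$ steps we would have $\|u_{k-1}\|>s$. This is impossible, because the selected balls share a point with the ball centered at $0$. So the process stops earlier. ∎

### A.2 Properties of the Profile Divergence

**Proof of Theorem 3.1.** Put $F(x)=1+\langle a,x\rangle+x^TAx$. Restricting to lines through the origin shows that $F\ge0$ everywhere if and only if $A\succeq aa^T/4$. For every reweighting,

$$D(Q)+\langle a,\mu(Q)\rangle+\operatorname{tr}(A\Omega(Q))=\sum_i\big(q_iF(g_i)-1-\log q_i\big)+\int F\,d\nu. \tag{9}$$

The infimum of (9) over $Q$ is $\sum_i\log F(g_i)$ if $F\ge0$, and $-\infty$ otherwise. This proves "$\ge$" in (3).

For the converse, let

$$p(\mu,S)=\inf\{D(Q):\mu(Q)=\mu,\ \Omega(Q)\preceq S\}.$$

This function is convex and nonnegative. It is finite when $S\succ0$. Indeed, take all $q_i$ small and supply the missing mean $b$ by an atom of mass $T$ at $b/T$, whose second moment $bb^T/T$ vanishes as $T\to\infty$.

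Hence $p$ has a subgradient $(-a,-A)$ at $(\mu,vI)$. Since $D(Q)\ge p(\mu(Q),\Omega(Q))$, the subgradient inequality shows that (9) is at least $R(\mu,v)+\langle a,\mu\rangle+v\operatorname{tr}A$ for all $Q$. Taking the infimum over $Q$ forces $F\ge0$ and shows that $(a,A)$ attains (3). ∎

**Proof of Theorem 3.3.** If all $g_i$ vanish, Cauchy–Schwarz gives $\|\mu(Q)\|^2\le|\nu|v\le rv$. Otherwise $v>0$, and we define

$$w_i=\frac1{1+z_i},\qquad \eta_i=1-w_i=w_iz_i,\qquad H=\sum_i\eta_i,\qquad K=\sum_i\varphi(w_i).$$

Equation (4) reads $3H+K=r$.

Put $\hat v=H/t>0$. First-order optimality of $M_t$ against $tuu^T$ gives

$$\sum_iw_i\langle u,g_i\rangle^2\le\hat v\qquad\text{for every unit vector }u.$$

Finally, set

$$\lambda_i=q_i/w_i,\qquad J=\sum_iw_i\varphi(\lambda_i)+|\nu|,\qquad \ell=\log(v/\hat v).$$

*Step 1: reduction to a bound on $J$.* For a unit vector $u$, let

$$\Delta=\langle u,\mu(Q)-T_r(g)\rangle=\sum_iw_i(\lambda_i-1)\langle u,g_i\rangle+\int\langle u,x\rangle\,d\nu.$$

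For $0<\tau<1$, Cauchy–Schwarz gives

$$\Delta^2\le\Big(\sum_i\frac{w_i(\lambda_i-1)^2}{1-\tau+\tau\lambda_i}+\frac{|\nu|}{\tau}\Big)\big((1-\tau)\hat v+\tau v\big).$$

Multiply by $\tau/((1-\tau)\hat v+\tau v)$ and integrate over $\tau$. By (8), $\Delta^2G(\ell)\le2vJ$. It remains to prove $J\le rG(\ell)$.

*Step 2: three bounds on $J$.* With $\psi(x)=x\log x-x+1$, expanding $\varphi$ gives two identities:

$$J=D(Q)-K+\sum_i\eta_i\log\lambda_i=D(Q)+\sum_i\big[\eta_i\log q_i+\psi(w_i)\big]. \tag{10}$$

We have $\sum_i\eta_i\lambda_i=\sum_iq_iz_i\le tv=He^\ell$. Jensen's inequality in the first identity therefore gives

$$J\le r-K+H\ell=(r-K)(1+\ell/3). \tag{11}$$

Next, the expansions

$$\varphi(1-\eta)=\sum_{j\ge2}\frac{\eta^j}{j},\qquad \psi(1-\eta)=\sum_{j\ge2}\frac{\eta^j}{j(j-1)}$$

show that $\psi(w_i)\le\varphi(w_i)$ and $\eta_i^2\le2\varphi(w_i)$. Hence $\eta_i\log q_i\le2\sqrt{\varphi(w_i)\varphi(q_i)}$. The second identity and Cauchy–Schwarz give

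$$J\le(\sqrt r+\sqrt K)^2. \tag{12}$$

For the third bound, the maximum of $\eta\log q-\varphi(q)/5$ over $q$ is $\psi(1+5\eta)/5$. We claim that for $0\le\eta<1$,

$$\tfrac15\psi(1+5\eta)+\psi(1-\eta)\le0.53\,\big(2\eta-\log(1-\eta)\big).$$

Both sides vanish at $0$. With $x=1/(1-\eta)\ge1$, their derivatives in $\eta$ are $\log(6x-5)$ and $0.53(2+x)$. The tangent to the logarithm at $12$ gives

$$\log(6x-5)\le x/2+1.07\le0.53(2+x),$$

which proves the claim. By (4), $\sum_i(2\eta_i-\log(1-\eta_i))=r$. The second identity in (10) now yields

$$J\le1.2\,D(Q)+0.53\,r\le1.73\,r. \tag{13}$$

*Step 3: comparison with $G$.* We use Lemma A.1 in three ranges.

If $\ell\le0$, then (11) and $0\le K\le r$ give $J\le r\max\{0,1+\ell/3\}\le rG(\ell)$.

If $0\le\ell\le2.8$, put $a=\sqrt{K/r}$. By (11) and (12),

$$J/r\le\min\{(1-a^2)(1+\ell/3),\ (1+a)^2\}.$$

The first expression decreases in $a$, the second increases, and they agree at $a=\ell/(6+\ell)$. Thus

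$$\frac Jr\le1+\frac{\ell(12+3\ell)}{(6+\ell)^2}\le1+\frac{10\ell}{30+\ell^2}\le G(\ell).$$

The middle inequality reduces to $3\ell^2+2\ell\le30$, which holds in this range.

If $\ell\ge2.8$, then $G(\ell)\ge G(2.8)\ge1+28/37.84>1.73$, and (13) applies. ∎

**Proof of Theorem 3.4.** If $\sigma=0$, take $q_i=1$ and $\nu=0$. Otherwise rescale so that $\sigma=1$. Let $\mu=\sum_iEg_i$ and $p=2+\lceil3/\epsilon\rceil$. For a matrix $V$ with rows $v_0,\dots,v_p\in\mathbb R^d$, define

$$F_V(x)=\|e_0+Vx\|^2,\qquad Z(V)=\sum_i\log F_V(g_i)-2\langle v_0,\mu\rangle-\|V\|_F^2,$$

where $e_0=(1,0,\dots,0)\in\mathbb R^{p+1}$. Independence and $x\le e^{x-1}$ give $Ee^{Z(V)}\le1$.

Let $\pi$ be the law of a matrix with independent $N(0,p/2)$ entries. By Markov's inequality, $\int e^Z\,d\pi\le1/\delta$ with probability at least $1-\delta$. On this event, the Donsker–Varadhan inequality gives

$$E_{V\sim\pi'}Z(V)\le L+\operatorname{KL}(\pi'\|\pi) \tag{14}$$

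for every $\pi'$ for which the expectation exists.

Let $(a,A)$ attain (3) for $v=1+\epsilon$, and put $B=A-aa^T/4\succeq0$. The quadratic in (3) is

$$F(x)=(1+\langle a,x\rangle/2)^2+x^TBx.$$

Let $V'$ have first row $a/2$ and $p$ further independent $N(0,B/(p-2))$ rows. Let $\pi'$ be the law of $V=V'+\Xi$, where $\Xi\sim\pi$ is independent of $V'$.

We claim that $E\log F_V(x)\ge\log F(x)$ for every $x$. The vector $\Xi x$ is an isotropic Gaussian, and $\log\|\cdot\|$ is subharmonic on $\mathbb R^{p+1}$. Hence $E\log F_V(x)\ge E\log F_{V'}(x)$. Moreover, $F_{V'}(x)$ has the law of

$$(1+\langle a,x\rangle/2)^2+(x^TBx)\,\zeta,\qquad \zeta=\chi_p^2/(p-2).$$

The logarithm of this expression is convex and nondecreasing in $\log\zeta$, and $E\log\zeta\ge-\log E\zeta^{-1}=0$. Jensen's inequality proves the claim.

The remaining terms satisfy

$$2Ev_0=a,\qquad E\|V'\|_F^2\le\frac{p}{p-2}\operatorname{tr}A,\qquad E\|V\|_F^2=E\|V'\|_F^2+\frac{p(p+1)d}{2}.$$

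Convexity of relative entropy gives $\operatorname{KL}(\pi'\|\pi)\le E\|V'\|_F^2/p$. Substituting into (14),

$$\sum_i\log F(g_i)-\langle a,\mu\rangle-\frac{p+1}{p-2}\operatorname{tr}A\le L+\frac{p(p+1)d}{2}.$$

Now $(p+1)/(p-2)\le1+\epsilon$ and $p<p+1\le4/\epsilon$. Thus $R(\mu,1+\epsilon)<L+8d/\epsilon^2$, and the strict inequality provides the required reweighting. ∎

### A.3 Linear Regression

**Proof of Theorem 3.5.** Take $\Gamma=I$, and write $g_i^\circ=g_i(\theta^\circ)$ and $v=(1+\epsilon)\sigma_*^2$. The normal equations give $\sum_iEg_i^\circ=0$. By Theorem 3.4, with probability at least $1-\delta$ there is a reweighting $Q=(q,\nu)$ of $g^\circ$ with

$$\mu(Q)=0,\qquad\Omega(Q)\preceq vI,\qquad D(Q)\le\Lambda.$$

The rest of the proof is deterministic.

*Step 1: a reweighting of $g(\theta)$.* Fix $\theta$ and let $\Delta=\theta^\circ-\theta$. Write $\Delta=\|\Delta\|\bar u$ with $\|\bar u\|=1$, and put $a_i=\langle\bar u,x_i\rangle$. Then

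$$g_i(\theta)=g_i^\circ+\|\Delta\|a_ix_i.$$

With $\tau=\epsilon^3/16$, define

$$\bar q_i=\min\{q_i,1/\epsilon\},\qquad p_i=\min\{1,\tau/(\Lambda a_i^2)\},\qquad q_i'=p_i\bar q_i,$$

where $p_i=1$ if $a_i=0$. The assumption reads $\kappa(\Lambda)\le\epsilon\tau^2$, so

$$\sum_{i:\,p_i<1}a_i^2\le\kappa(\Lambda)/\tau\le\epsilon\tau. \tag{15}$$

Let $Q'$ be the reweighting of $g(\theta)$ with weights $q'$ and extra measure $\nu+\sum_i(q_i-q_i')\delta_{g_i^\circ}$. In other words, we move mass $q_i'$ from $g_i^\circ$ to $g_i(\theta)$ and leave everything else in place.

*Step 2: its divergence.* We have

$$D(Q')=D(Q)+\sum_i\log(q_i/\bar q_i)+\sum_i\log(1/p_i).$$

The ratio $\varphi(q)/q$ increases on $q\ge1$ and exceeds $1/e$ at $q=4$. For $q\ge1/\epsilon\ge4$, it follows that $\log(\epsilon q)\le\epsilon q/e\le\epsilon\varphi(q)$. The first sum is therefore at most $\epsilon\Lambda$.

By (15), the second sum is at most $\sum_{p_i<1}\Lambda a_i^2/\tau\le\epsilon\Lambda$. Hence $D(Q')\le r$.

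*Step 3: its moments.* Since $\Gamma=I$, we have $\Delta=\|\Delta\|\sum_ia_ix_i$, and $\|\sum_ic_ix_i\|\le\|c\|$ for all $c\in\mathbb R^n$. Also,

$$\mu(Q')-\Delta=\|\Delta\|\sum_i\big[(\bar q_i-1)p_ia_i+(p_i-1)a_i\big]x_i.$$

By (8) and $\varphi(\bar q_i)\le\varphi(q_i)$, we have $\sum_i(\bar q_i-1)^2\le2\Lambda/\epsilon$. Together with $p_i^2a_i^2\le p_ia_i^2\le\tau/\Lambda$ and (15), this gives

$$\|\mu(Q')-\Delta\|\le\big(\sqrt{2\tau/\epsilon}+\sqrt{\epsilon\tau}\big)\|\Delta\|.$$

For a unit vector $u$, Minkowski's inequality gives

$$\sqrt{u^T\Omega(Q')u}\le\sqrt v+\|\Delta\|\Big(\sum_iq_i'a_i^2\langle u,x_i\rangle^2\Big)^{1/2}\le\sqrt v+\|\Delta\|\sqrt{\frac{\tau}{\epsilon\Lambda}}.$$

*Step 4: contraction.* Apply Theorem 3.3 to $Q'$ and use $r\le3\Lambda/2$. For every $\theta$,

$$\|\theta+T_r(g(\theta))-\theta^\circ\|\le\sqrt{2rv}+\frac{\sqrt3+\sqrt2+\epsilon}{4}\,\epsilon\|\Delta\|\le\sqrt{2rv}+\epsilon\|\theta-\theta^\circ\|.$$

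The error of least squares is $\sum_ig_i^\circ=\sum_i(1-q_i)g_i^\circ-\int x\,d\nu$. Since $\varphi(q_i)\le r$ implies $q_i\ge e^{-1-r}$, Cauchy–Schwarz and (8) bound its squared norm by

$$v\Big(\sum_i\frac{(1-q_i)^2}{q_i}+|\nu|\Big)\le2rv\,e^{1+r}.$$

After $\lceil r\rceil+2$ updates, the error is therefore at most

$$\Big(\frac1{1-\epsilon}+\epsilon\Big)\sqrt{2rv}\le\Big(1+\frac{7\epsilon}3\Big)\Big(1+\frac{3\epsilon}2\Big)\sigma_*\sqrt{2\Lambda}\le(1+5\epsilon)\sigma_*\sqrt{2\Lambda}.\qquad∎$$

**Proof of Theorem 3.6.** Take $\sigma=1$, let $u$ attain $\kappa(L)$, and let $\rho^2\ge L$. Put $t_i=\rho\langle u,x_i\rangle$ and $s_i=\sqrt{1+t_i^2}$, so that $\|t\|=\rho$.

Under $P_\pm$, let the $y_i\in\{-s_i,s_i\}$ be independent with $P_\pm(y_i=s_i)=(1\pm t_i/s_i)/2$. They have means $\pm t_i$ and variance $1$, so they follow the model with $\theta_0=\pm\rho u$.

With $\varsigma_i=\operatorname{sign}(y_i)$,

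$$P_\pm(y)=2^{-n}\Big(\prod_is_i^{-1}\Big)\exp\Big(\pm\sum_i\varsigma_i\operatorname{arsinh}t_i\Big).$$

For independent uniform signs, $E|\sum_i\varsigma_i\operatorname{arsinh}t_i|\le\|t\|$. By Jensen's inequality,

$$\sum_y\min\{P_+(y),P_-(y)\}\ge\exp\Big(-\frac12\sum_i\log(1+t_i^2)-\|t\|\Big). \tag{16}$$

Every estimate is at distance at least $\rho$ from one of $\pm\rho u$. So under one of the two laws, the error is at least $\rho$ with probability at least half of (16).

By (8), $\log(1+x)\le x-x\min\{1,x\}/4$ for $x\ge0$. This probability is therefore at least

$$\tfrac12\exp\big(-\tfrac12(1-\kappa(L)/4)\rho^2-\rho\big).$$

For fixed $c\in(0,1/2)$, take $\rho^2=2(1-c)L/(1-\kappa(L)/4)$, which lies in $[L,8L/3]$. The last display then exceeds $e^{-L}$ once $L$ is large enough in terms of $c$. ∎

**Proof of Corollary 3.7.** Since $1\le d=o(L)$, we have $L\to\infty$. Theorem 3.6 gives necessity and $\rho^*\ge(1-o(1))\sigma\sqrt{2L}$.

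If $\kappa(L)\to0$, let $\epsilon\to0$ so slowly that $d/(\epsilon^2L)\to0$ and $\kappa(L)/\epsilon^7\to0$. Then $\Lambda/L\to1$ and $\kappa(\Lambda)\le(\Lambda/L)\kappa(L)$, so Theorem 3.5 applies. ∎

**Proof of Theorem 3.8.** Put $\Lambda=\log(2/\delta)+8d/\epsilon^2$ and $\eta=\epsilon^7/8192$. Choose $K\ge1$ with $U(K)\le\eta$. Call $\omega\in[0,1]^n$ *admissible* if $\sum_i(1-\omega_i)\le\eta n/K$, and write $\Gamma_\omega=\sum_i\omega_iX_iX_i^T$.

Using only the covariates, the estimator picks an admissible $\omega$ such that $\Gamma_\omega$ is invertible and the design $(\sqrt{\omega_i}X_i)_i$ has $\kappa(\Lambda)\le\epsilon^7/256$. It runs (5) on the data $(\sqrt{\omega_i}X_i,\sqrt{\omega_i}Y_i)$ with failure probability $\delta/2$. If no such $\omega$ exists, it returns $0$. For the analysis we may take $\Sigma=I$.

*Admissible weights preserve the norm.* The map $t\mapsto\min\{t^2,K\}$ is $2\sqrt K$-Lipschitz with values in $[0,K]$. Symmetrization, contraction and the bounded differences inequality give, with probability at least $1-\delta/4$,

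$$\inf_{\|u\|=1}\frac1n\sum_i\min\{\langle u,X_i\rangle^2,K\}\ge1-\eta-4\sqrt{\frac{Kd}{n}}-K\sqrt{\frac{\log(4/\delta)}{2n}}.$$

For small $c$, the right side is at least $1-2\eta$. Every admissible $\omega$ then satisfies

$$\sum_i\omega_i\min\{\langle u,X_i\rangle^2,K\}\ge(1-3\eta)n\qquad\text{for all }\|u\|=1. \tag{17}$$

In particular, $\Gamma_\omega\succeq(1-3\eta)nI$.

*Suitable weights exist.* Apply Theorem 3.4 to the vectors $X_i$, with accuracy $\eta$ and failure probability $\delta/4$. It provides $q$ with

$$\sum_iq_iX_iX_i^T\preceq(1+\eta)nI,\qquad\sum_i\varphi(q_i)\le\log(4/\delta)+8d/\eta^2.$$

Put $\omega_i=\min\{q_i,1\}$. By (8), $\sum_i(1-\omega_i)\le(2n\sum_i\varphi(q_i))^{1/2}$, so $\omega$ is admissible for small $c$.

Now consider any admissible $\omega$ with $\Gamma_\omega\preceq(1+\eta)nI$. These are semidefinite constraints when $\Sigma$ is known. Subtracting (17) gives $\sum_i\omega_i(\langle u,X_i\rangle^2-K)_+\le4\eta n$. The indices with $\langle u,X_i\rangle^2>2K$ therefore contribute at most $8\eta n$ to $u^T\Gamma_\omega u$, which is at least $n/2$. Splitting (2) accordingly,

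$$\kappa(\Lambda)\le16\eta+4K\Lambda/n\le\epsilon^7/256$$

for small $c$.

*Upper bound.* On these two events, apply Theorem 3.5 conditionally on the covariates. The weighted model has parameter $\theta_0$ and noise variances at most $\sigma^2$. The bound follows from $\Gamma_\omega\succeq(1-3\eta)nI$ and $(1+5\epsilon)/\sqrt{1-3\eta}\le1+6\epsilon$. The total failure probability is at most $\delta$. Letting $\epsilon\to0$ slowly gives the asymptotic upper bound.

*Lower bound.* Fix $\|u\|_\Sigma=1$, and use the conditional laws from the proof of Theorem 3.6 with $t_i=\rho\langle u,X_i\rangle/\sqrt n$ and $\sigma=1$. Then $E\|t\|^2=\rho^2$. By Jensen's inequality, the expectation of (16) over the covariates is at least $e^{-\rho^2/2-\rho}$.

For $\rho^2=(2-c')L$ with fixed $c'>0$, half of this exceeds $\delta$ when $L$ is large. Hence the minimax quantile is at least $(2-o(1))\sigma^2L/n$. ∎

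### A.4 Other Function Classes

**Proof of Theorem 3.9.** Put

$$k=1+\lceil\epsilon^{-2}\rceil\le2\epsilon^{-2},\qquad\alpha=\frac{\epsilon^7}{256\Lambda},\qquad m_0=\lceil k/\alpha\rceil.$$

Choose $C$ so that $m\ge(2+4\epsilon^{-4})m_0$; the value $C=2600$ suffices. Let $f^\circ\in\mathcal F$ attain $\gamma$.

*Step 1: matches.* For each nonempty $S\subset\mathcal F$ with $|S|\le k$, fix $f_S\in S$. Apply Lemma A.2 to $E=\operatorname{span}(S-f_S)$, and let $\Pi$ be the projector onto $WE$.

As covariates, take the rows of a matrix whose columns form an orthonormal basis of $WE$. Their leverage scores are at most $\alpha$, so $\kappa(\Lambda)\le\epsilon^7/256$. Run (5) on the responses $W(y-f_S)$ with the present value of $\Lambda$. Since $\Lambda\ge\log(N^k/\delta)+8k/\epsilon^2$, this corresponds to a failure probability of at most $\delta N^{-k}$.

Let $\hat u\in WE$ be the fitted vector, with $\hat u=0$ if $WE=\{0\}$, and set $e_S=f_S+\hat u$.

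Suppose $f^\circ\in S$. The mean response $\bar f=W(f_0-f_S)$ is within $\gamma$ of $u^\circ=W(f^\circ-f_S)\in WE$. Hence $\|\bar f-\Pi\bar f\|\le\gamma$ and $\|\Pi\bar f-u^\circ\|\le\gamma$, and $\sigma_*^2\le\sigma^2+\alpha\gamma^2$. Theorem 3.5 and $(1+5\epsilon)\sqrt{2\alpha\Lambda}\le1$ give

$$\|\hat u-u^\circ\|\le\rho_0:=(1+5\epsilon)\sigma\sqrt{2\Lambda}+2\gamma.$$

The vectors $e_S-f^\circ$ and $\hat u-u^\circ$ agree wherever $W_{ii}=1$, so $\|e_S-f^\circ\|_{(m_0)}\le\rho_0$.

Define the score

$$s(f)=\max_{S\ni f}\|e_S-f\|_{(m_0)}.$$

A union bound over at most $N^k$ sets shows that $s(f^\circ)\le\rho_0$ with probability at least $1-\delta$. We work on this event.

*Step 2: aggregation.* Let $f_1$ minimize $s$, and put $\tau=\epsilon s(f_1)/\sqrt{m_0}$. For $f\in\mathbb R^n$, let $\Phi(f)$ be $f-f_1$ with every coordinate clipped to $[-\tau,\tau]$. Clipping is 1-Lipschitz in each coordinate, so for $f\in S$,

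$$\|\Phi(e_S)-\Phi(f)\|^2\le s(f)^2+4m_0\tau^2\le(1+\epsilon)^2s(f)^2.$$

Thus any $k$ or fewer of the balls with centers $\Phi(f)$ and radii $(1+\epsilon)s(f)$ intersect. Lemma A.3, applied with the ball of $f_1$, provides $u$ such that

$$\|u-\Phi(f)\|\le(1+\epsilon)^2s(f)\le(1+3\epsilon)s(f)\qquad\text{for all }f\in\mathcal F. \tag{18}$$

The estimator is $\hat f=f_1+u$.

*Step 3: error.* The match $S=\{f_1,f^\circ\}$ shows that

$$\|f_1-f^\circ\|_{(2m_0)}\le s(f_1)+s(f^\circ)\le2s(f^\circ). \tag{19}$$

We claim that $\hat f-f^\circ=e+b$, where $\|e\|\le(1+3\epsilon)s(f^\circ)$, the vector $b$ has at most $m$ nonzero coordinates, and $\|b\|_\infty\le\|f_1-f^\circ\|_\infty$.

If $s(f_1)\le\epsilon s(f^\circ)$, let $b$ be the restriction of $f_1-f^\circ$ to its $2m_0$ largest coordinates. Since $\Phi(f_1)=0$, (18) gives $\|u\|\le2s(f_1)$. By (19),

$$\|e\|\le3s(f_1)+s(f^\circ)\le(1+3\epsilon)s(f^\circ).$$

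Otherwise, take $e=u-\Phi(f^\circ)$ and $b=\Phi(f^\circ)-(f^\circ-f_1)$. The bound on $e$ is (18). The vector $b$ is supported on the coordinates where $|f^\circ-f_1|>\tau$, and it is dominated there by $|f^\circ-f_1|$. By (19), the number of these coordinates is at most

$$2m_0+4s(f^\circ)^2/\tau^2\le(2+4\epsilon^{-4})m_0\le m.$$

This proves the claim.

Finally, $\|e\|+\|f^\circ-f_0\|\le(1+3\epsilon)\rho_0+\gamma\le\rho$. Deleting the support of $b$ gives the trimmed bound. Inequality (7) follows from $\|b\|\le\sqrt m\,\|f_1-f^\circ\|_\infty$, because (19) gives $\|f_1-f^\circ\|_{(m)}\le2\rho$. ∎
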